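\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand\relu{\mathrm{relu}}
\newcommand\R{\mathbb R}
\newcommand\one{\mathbf 1}
\newcommand\ip[2]{\langle #1,#2\rangle}
\newcommand\eps{\epsilon}

\begin{document}

\begin{center}
{\bf\LARGE Epoch-wise Double Descent in ReLU Networks:\\[4pt] Why it Occurs and How Stepsizes Remove it}

\vspace*{.15in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The test error of a network trained on noisy labels often falls, rises while the noise is memorized, and falls again after the training set has been fitted. Heckel and Yilmaz attributed this epoch-wise double descent to layers that learn at different speeds, and found experimentally that slowing the last layer removes it and improves early stopping. In this paper, we prove these effects for the actual test error of a two-layer ReLU network, with both layers trained by gradient descent on the logistic loss and with data from a high-dimensional isotropic Gaussian mixture. We show that
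i) with a fast second layer and a sufficiently strong signal, the error falls and then rises to a long plateau on which the training loss is arbitrarily small,
ii) the error eventually falls again as a power of the training time, with an exponent that we determine exactly and that is proportional to the square root of the ratio of the two stepsizes, and
iii) slowing the second layer eliminates the rise and gives an early-stopped error that the fast network cannot reach for a stretched-exponentially long time.
The cause is indeed the relative speed of the layers, but the curve is not a superposition of bias-variance tradeoffs: its peak can exceed the sum of the two valleys by an arbitrary factor.
\end{abstract}

\section{Introduction}

Early stopping rests on the expectation that the test error is U-shaped in the training time. Nakkiran et al.~\cite{nakkiran} found that deep classifiers trained on noisy labels violate this expectation. Their test error decreases, increases until the training error is close to zero, and then decreases a second time.

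Heckel and Yilmaz~\cite{hy} proposed an explanation and a remedy. They proved that differently scaled features turn the risk of least squares into a sum of U-shaped curves with minima at different times, and argued that the layers of a network play the role of these features. This led to three claims about networks: double descent is caused by a last layer that learns too fast, it disappears when that layer is slowed down, and removing it improves the best early-stopped error. For nonlinear networks, their evidence consists of experiments and of an upper bound on the risk in the kernel regime.

An upper bound cannot show that the error rises. The superposition picture also has a basic limitation. A sum of bias-variance tradeoffs has the form $b(t)+v(t)$, with $b\ge0$ nonincreasing and $v\geq0$ nondecreasing. Every such curve $R$ obeys
\begin{equation}\label{eq:super}
R(t_2)\le b(t_1)+v(t_3)\le R(t_1)+R(t_3)\qquad\text{for } t_1\le t_2\le t_3 .
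\end{equation}
In this picture the damage done by fitting noise is permanent, and a second descent can only come from signal that had not been learned before.

In this paper, we prove the three claims for a two-layer ReLU network. We also show that its test error violates~\eqref{eq:super}: the network recovers from overfitting while it continues to fit the wrong labels.

\subsection{Contributions}

We use the architecture, initialization and layer-wise stepsizes of~\cite{hy}. We train on the logistic loss, as is standard for classification, and take the width proportional to the number of examples. Each class is an isotropic Gaussian with a one-dimensional signal, so the data contains no slow informative feature. There is no weight decay and no stepsize schedule.
\begin{itemize}
\item First, we establish the first descent and the ascent (Theorem~\ref{thm:fast}). A fast second layer learns the signal and then fits the noisy labels. The test error then stays above a constant that does not depend on the signal strength. Without label noise, the error over the same period tends to zero as the signal grows.
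\item Second, we determine the second descent (Theorem~\ref{thm:second}). For every noise level below $1/2$, the test error at rescaled time $\tau$ is $\tau^{-\alpha+o(1)}$, with an explicit exponent $\alpha\propto\omega^{-2}\sqrt{\eta_W/\eta_v}$. Here $\eta_W,\eta_v$ are the stepsizes of the first and second layer, and $\omega$ is the initialization scale of the first.
\item Third, we prove that the remedy of~\cite{hy} works (Theorem~\ref{thm:elim}). Decreasing $\eta_v$, with everything else unchanged, makes the curve monotone up to an arbitrarily small error and improves the early-stopped performance.
\end{itemize}
To our knowledge, this is the first proof of epoch-wise double descent, and of its elimination, for the test error of a nonlinear network with both layers trained.

\subsection{Related works}

Besides~\cite{hy}, epoch-wise double descent has been analyzed for linear models~\cite{stephenson,pezeshki}, random features~\cite{bodin}, and two-layer linear networks with decoupled dynamics~\cite{olmin}. In all of these the model is linear in its inputs or in its parameters. Recent experiments relate the second descent to benign overfitting~\cite{kubo} and to the relative speeds of representation and readout~\cite{chou}. Montanari and Urbani~\cite{mu} use dynamical mean field theory to predict a late \emph{increase} of the test error of two-layer networks under the squared loss.

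A second line of work proves benign overfitting for networks trained on mixture data~\cite{frei,kou}. Closest to us are Shang et al.~\cite{shang}, who train both layers and show that the scale of the output layer decides whether overfitting is benign or harmful. These results do not show the error moving from one outcome to the other within a run.

Delayed generalization has been proved for ReLU networks on XOR data~\cite{xu} and for homogeneous networks with weight decay~\cite{lyu}. Those results do not include a first descent followed by an ascent. The idea that a classifier passes from a kernel regime to a rich regime as its loss decreases is due to Moroshko et al.~\cite{moroshko}; see also~\cite{kumar}. Our second descent is a transition of this kind.

Our proofs adapt several known tools. These are the conservation law between layers~\cite{du}, the comparison with a max-margin solution scaled by $\log t$~\cite{soudry,ji2}, and leave-one-out trajectories~\cite{ma}. Linear networks are known to converge in direction to the max-margin solution for a fixed training set~\cite{ji}. We need a quantitative version that is uniform in the number of examples and in the stepsize ratio. The reduction we use to treat the nonlinearity is in the spirit of Gaussian equivalence for random features~\cite{mm}.

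\section{Early stopping in a two-layer ReLU network}\label{sec:main}

\paragraph{Network model:} The network is $f_{W,v}(x)=k^{-1/2}\,\relu(x^TW)v$, with $W\in\R^{d\times k}$ and $v\in\R^k$. At initialization all weights are independent. Those in $W$ are $\mathcal N(0,\omega^2)$, and those in $v$ are uniform on $\{-\nu,\nu\}$.

\paragraph{Data model:} A clean label $\bar y$ is uniform on $\{-1,1\}$, and $x=\bar y\mu+\xi$ with independent $\xi\sim\mathcal N(0,I/d)$. The observed label $y$ is obtained by flipping $\bar y$ independently with probability $p\in[0,1/2)$. The training set consists of $n$ independent examples $(x_i,y_i)$. We let $n\to\infty$ with
\[
n\|\mu\|^2=s>0,\qquad k/n\to\kappa>1,\qquad d/(n\log n)\to\infty .
\]
The Bayes error for the clean label tends to zero.

\paragraph{Training:} Let $\ell(q)=\log(1+e^{-q})$ and $\hat L=\frac1n\sum_i\ell(y_if_{W,v}(x_i))$. We iterate
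\[
W_{t+1}=W_t-\eta_W\nabla_W\hat L(W_t,v_t),\qquad v_{t+1}=v_t-\eta_v\nabla_v\hat L(W_t,v_t),
\]
with $\relu'(0)=1$. The positive parameters $\omega,\nu,\eta_W,\eta_v$ do not depend on $n$, and $\eta_v\omega^2\le1$. With $\sigma^2=\frac{\pi-1}{2\pi}\omega^2$, they enter our results through
\begin{equation}\label{eq:params}
\lambda=\frac{2\sigma^4}{\kappa}\,\frac{\eta_v}{\eta_W},\qquad r_0=\sigma\nu,\qquad \delta=\frac{\eta_W}{2\sigma^2n}.
\end{equation}
Here $\lambda$ is the relative speed of the second layer, $r_0$ is the scale of the initial outputs, and $\delta$ is the length of one epoch in rescaled time.

\paragraph{Performance metric:} We write $R(\tau)=\mathbb P_{x,\bar y}[\bar yf_{W_t,v_t}(x)\le0]$ for the test error and $\hat L(\tau)$ for the training loss after $t=\lfloor\tau/\delta\rfloor$ epochs. The training error is at most $\hat L/\log2$. Note that the unit of time does not depend on $\eta_v$. ``With high probability'' means with probability tending to one over the training set and the initialization. We denote the standard normal distribution function by $\Phi$, and set
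\[
\theta=1-2p,\qquad \chi=\frac{s}{s+2},\qquad S=\frac{\pi s}{2(\pi-1)} .
\]

\subsection{Test error along the training path}

Our first result describes training with a fast second layer.

\begin{theorem}[First descent and ascent]\label{thm:fast}
For every $\eps>0$ there are $r_*\in(0,1)$, $T_*>1$ and $\lambda_*$, depending only on $p,s,\kappa,\eps$, with the following property. Let $r_0\le r_*$ and $\lambda\ge\lambda_*$, and set
\[
\tau_1=\sqrt{r_0}/\lambda,\qquad\tau_2=T_*/\lambda,\qquad\tau_3=\exp(\lambda^{1/8}).
\]
Then, with high probability:
\begin{enumerate}
\item[i)] $R(0)\ge\frac12-\eps$ and $R(\tau_1)\le\Phi\big(-\theta S\sqrt{\kappa/(1+\theta^2S)}\big)+\eps$.
\item[ii)] For all $\tau\in[\tau_2,\tau_3]$, we have $\hat L(\tau)\le\eps$ and
\begin{align*}
R(\tau)&\ge\Phi\big(-\sqrt{\kappa/p}\big)-\eps&&\text{if }p>0,\\
R(\tau)&\le\Phi\big(\sqrt\kappa-\tfrac12\sqrt{(\kappa-1)S}\big)+\eps&&\text{if }p=0.
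\end{align*}
\item[iii)] For all $\tau\le\tau_3$, we have $R(\tau)\ge\Phi(-\sqrt{\kappa S})-\eps$.
\end{enumerate}
\end{theorem}

The error therefore falls and then rises whenever $p\theta^2S^2>1+\theta^2S$. For $20\%$ label noise, $s\ge10$ suffices. The next result shows that the error always comes down again, and gives the exact exponent.

\begin{theorem}[Second descent]\label{thm:second}
Let $\lambda,r_0>0$ be arbitrary, and define
\begin{equation}\label{eq:alpha}
\alpha=\frac{\chi^2\theta^2}{2\sqrt{\lambda(1-\chi\theta^2)}}
=\frac{\pi}{\pi-1}\cdot\frac{\chi^2\theta^2}{\sqrt{2(1-\chi\theta^2)}}\cdot\frac1{\omega^2}\sqrt{\frac{\kappa\,\eta_W}{\eta_v}} .
\end{equation}
For every $\eps>0$ there is a $\tau_0$ such that, for every $T\geq\tau_0$, with high probability
\[
\tau^{-\alpha-\eps}\le R(\tau)\le\tau^{-\alpha+\eps}\quad\text{and}\quad\hat L(\tau)\le\tau^{-1+\eps}
\qquad\text{for all }\tau\in[\tau_0,T].
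\]
\end{theorem}

Together, the two theorems establish epoch-wise double descent. The stepsize ratio does more than shift the second descent in time, since it sets its exponent. Unequal stepsizes are not required for double descent: by~\eqref{eq:params}, it also occurs for $\eta_v=\eta_W$ if $\omega$ is large and $\omega\nu$ is small.

\paragraph{The curve is not a superposition of bias-variance tradeoffs:} Fix $p>0$, $\kappa$ and $\eps$, and take $s$ large. The theorems give times $\tau_1<\tau_2<\tau'$ with
\[
R(\tau_1)\le2\eps,\qquad R(\tau_2)\ge\Phi(-\sqrt{\kappa/p})-\eps,\qquad R(\tau')\le\eps .
\]
This violates~\eqref{eq:super} by a factor that diverges as $\eps\to0$. Moreover, any upper bound on $R$ of the form $b+v$ is at least $R(\tau_2)/2$ at one of the two valleys. A bound of this form, such as~\cite[Theorem~2]{hy} for the squared loss, thus cannot describe the present curve.

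\subsection{Eliminating double descent with a slower second layer}

\begin{theorem}[Elimination]\label{thm:elim}
For every $\eps>0$ and every sufficiently small $r_0$ there is a $\lambda_0>0$ such that, for all $\lambda\le\lambda_0$ and every $T$, with high probability
\begin{align*}
R(\tau')&\le R(\tau)+\eps&&\text{for all }0\le\tau\le\tau'\le T,\\
R(\tau)&\le\eps&&\text{for all }r_0^{-2}\le\tau\le T .
\end{align*}
\end{theorem}

The threshold $\lambda_0$ does not depend on $T$, so the ascent is not merely postponed. By~\eqref{eq:params}, we can decrease $\lambda$ through a smaller stepsize for the second layer or a smaller initialization for the first. These are the two remedies found numerically in~\cite{hy}.

\paragraph{Elimination improves early stopping:} Consider two runs with the same small $r_0$ that differ only in $\eta_v$. With a slow second layer, the error is at most $\eps$ from time $r_0^{-2}$ on. With a fast second layer, \emph{every} stopping time up to $\exp(\lambda^{1/8})$ gives an error of at least $\Phi(-\sqrt{\kappa S})-\eps$, by Theorem~\ref{thm:fast}iii). For any fixed budget $T\geq r_0^{-2}$, slowing a sufficiently fast second layer therefore lowers the best early-stopped error from a constant to $\eps$.

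\paragraph{Scope:} We let $n\to\infty$ before $\tau\to\infty$, so the results cover any constant multiple of $n$ epochs. The training error is arbitrarily small, but is not shown to be exactly zero. We have not optimized the exponent $1/8$ or the constants in Theorem~\ref{thm:fast}ii).

\section{A risk expression and the mechanism behind it}\label{sec:flow}

The proofs go through an auxiliary flow. For vectors indexed by examples we write $\ip{x}{x'}=x^Tx'/n$ and $|x|=\ip xx^{1/2}$. The Euclidean and operator norms are $\|\cdot\|$, and $\odot$ is the entrywise product. From now on $y,\bar y\in\R^n$ are the vectors of training labels.

Let $N\in\R^{n\times k}$ have iid $\mathcal N(0,\omega^2/\sigma^2)$ entries, let $h=\mathbb E\,\relu(N_{11})$, and set $Z=\relu(N)-h\one\one^T$. The entries of $Z$ have mean zero and variance one. Let $u_0\sim\mathcal N(0,\frac SnI_k)$, and let $a_0=\sigma v_0/\sqrt k$, so that $\|a_0\|=r_0$. The objects $N$, $u_0$, $a_0$ and $(y,\bar y)$ are independent. Starting from $(a,B,u)=(a_0,0,u_0)$, consider
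\begin{equation}\label{eq:flow}
a'=\frac\lambda nH^T\gamma,\qquad B'=\gamma a^T,\qquad u'=\frac s2\ip{\bar y}\gamma a,
\end{equation}
where
\[
H=Z+B+\bar yu^T,\qquad f=Ha,\qquad g_i=\frac1{1+e^{y_if_i}},\qquad\gamma=y\odot g .
\]
The vector $a$ represents the second layer. The hidden features $H$ consist of random features $Z$, example-specific corrections $B$, and a class signal $u$. Define
\[
L=\frac1n\sum_i\ell(y_if_i),\qquad r=\|a\|,\qquad\psi=\frac{u^Ta}r .
\]

\begin{proposition}\label{prop:red}
The flow and the network can be coupled so that, for every $T$,
\[
\sup_{\tau\le T}\Big(\big|R(\tau)-\Phi(-\psi(\tau))\big|+\big|\hat L(\tau)-L(\tau)\big|\Big)\to0\quad\text{in probability.}
\]
\end{proposition}

\paragraph{Intuition for the three phases:} With $K=I+\frac s{2n}\bar y\bar y^T$, the flow obeys
\begin{equation}\label{eq:kernel}
H'=K\gamma a^T,\qquad f'=\Big(r^2K+\frac\lambda nHH^T\Big)\gamma .
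\end{equation}
The two terms are the kernels of the first and second layer. For large $\lambda$ the second dominates, and the network is a random feature model. It first aligns $a$ with the signal $u_0$. It can then fit the flipped labels only by aligning $a$ with their rows of $Z$, which adds noise to every test prediction.

Since the logistic loss has no minimizer, $r$ keeps growing after the labels are fitted. This growth speeds up the first layer, which takes over once $r^2$ is of order $\lambda$. From then on the flipped labels are stored in $B$, which does not act on test points. Both layers now grow at the same rate, so the signal $u^Ta$ is of order $r^2/\sqrt\lambda$, whereas the test noise is of order $r$. The training margins grow like $\log\tau$. Hence $\psi^2$ is of order $\lambda^{-1/2}\log\tau$, which gives the power law. The appendix makes this argument precise.

\appendix

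\section{Preliminaries}

By Proposition~\ref{prop:red}, which is proved in Appendix~\ref{app:red}, it suffices to prove the theorems for $\Phi(-\psi)$ and $L$. Constants $c,C>0$ may change from line to line. They depend on $p,s,\kappa$, on further parameters only where we say so, and never on $n$.

Let $H_0=Z+\bar yu_0^T$ and $\theta_n=\ip y{\bar y}$. Let $\mathcal F$ be the set of flipped examples and $Z_i\in\R^k$ the $i$-th row of $Z$. Let $\Pi_Z$ and $\Pi_{H_0}$ be the orthogonal projections onto the null spaces of $Z$ and $H_0$.

\begin{lemma}\label{lem:init}
With high probability, $\|Z\|+\|H_0\|\le C\sqrt n$ and $\|H_0^Tx\|\ge c\sqrt n\|x\|$ for all $x$. Moreover, in probability,
\begin{gather*}
\theta_n\to\theta,\quad\|u_0\|^2\to\kappa S,\quad\|Z^Ty/n\|^2\to\kappa,\quad u_0^TZ^Ty/n\to0,\quad\psi(0)\to0,\\
\|\Pi_Zu_0\|^2\to(\kappa-1)S,\qquad\|\Pi_{H_0}a_0\|^2\to(1-1/\kappa)r_0^2,
\end{gather*}
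and, if $p>0$, $\big\|\frac1{\#\mathcal F}\sum_{i\in\mathcal F}y_iZ_i\big\|^2\to\kappa/p$.
\end{lemma}

\begin{proof}
The entries of $Z$ are iid, standardized, and have a finite fourth moment. By the Bai--Yin theorem~\cite{bai}, the extreme singular values of $Z/\sqrt n$ therefore tend to $\sqrt\kappa\pm1$. Each displayed limit follows from Chebyshev's inequality, conditionally on the other independent variables. For the two projections we use that both null spaces have dimension $k-n$.

It remains to prove the lower bound for $H_0$, which also gives the dimension of its null space. We have $\Pi_ZH_0^Tx=(\bar y^Tx)\Pi_Zu_0$, so $\|(\bar y^Tx)u_0\|\le C\|H_0^Tx\|$. Hence $c\sqrt n\|x\|\le\|Z^Tx\|\le C\|H_0^Tx\|$.
\end{proof}

Appendices~\ref{app:fast}--\ref{app:elim} are deterministic. We work on an event of high probability on which Lemma~\ref{lem:init} holds with errors $o_n(1)$.

\begin{lemma}\label{lem:stab}
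Suppose $\|Z\|/\sqrt n$, $\|u_0\|$, $\|a_0\|$, $\lambda\geq0$ and $T$ are bounded by a constant. Measure the state in the norm $\|a\|+\|B\|_F/\sqrt n+\|u\|$. Then the state is bounded on $[0,T]$. The state, its derivative, $f$ and $\gamma$ are Lipschitz functions of $\tau$ and of $(Z/\sqrt n,u_0,a_0,y,\bar y,\lambda)$. Here $Z$ carries the operator norm, and vectors indexed by examples carry $|\cdot|$. All bounds are independent of $n$.
\end{lemma}

\begin{proof}
Since $\|\gamma\|_\infty\le1$, the vector field~\eqref{eq:flow} grows at most linearly. We have $\gamma_i=\frac{1+y_i}2-\frac1{1+e^{-f_i}}$. On bounded sets, $f$, $\gamma$ and the vector field are therefore Lipschitz in all arguments. The claims follow from Gr\"onwall's inequality.
\end{proof}

Set $G=\ip g\one=\ip\gamma y\le|\gamma|$ and $A=\ip\gamma f$. By~\eqref{eq:flow} and~\eqref{eq:kernel},
\begin{equation}\label{eq:basic}
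(r^2)'=2\lambda A,\qquad L'=-r^2\ip\gamma{K\gamma}-\lambda\|H^T\gamma/n\|^2 .
\end{equation}
Convexity gives $\ell(\zeta)\ge\ell(y_if_i)-g_i(\zeta-y_if_i)$. Averaging over $i$ yields
\begin{equation}\label{eq:convex}
L\le e^{-\zeta}+\zeta G-A\qquad\text{for every }\zeta\in\R .
\end{equation}

\section{Proof of Theorem~\ref{thm:fast}}\label{app:fast}

In this section we use the time variable $w=\lambda\tau$ and denote derivatives by dots. Thus $\dot a=H^T\gamma/n$, while $\dot B$ and $\dot u$ carry a factor $1/\lambda$. We assume $r_0\le1\le\lambda$, and constants depend on neither. The main step is to show that a fast second layer leaves almost no gradient for the first.

\begin{lemma}\label{lem:starve}
Let $\lambda$ be sufficiently large, let $0<T\le\lambda\exp(\lambda^{1/8})$, and set $\zeta=\log(e+T)$. Then $\zeta\le2\lambda^{1/8}$, and
\[
\int_0^T|\gamma|\,dw\le C\zeta^2,\qquad L(T)\le\frac{C\zeta^3}T,\qquad
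\sup_{w\le T}\Big(\frac{\|B\|_F}{\sqrt n}+\|u-u_0\|\Big)\le\frac{C\zeta^4}\lambda\le\frac C{\sqrt\lambda}.
\]
\end{lemma}

\paragraph{Part i):} For $w\le1$ we have $r\le r_0+Cw$, $|\gamma-y/2|\le|f|/4\le Cr$, and $\|H-H_0\|\le Cw\sqrt n$. Therefore
\[
a(w)=a_0+\frac w{2n}H_0^Ty+O\big(w(r_0+w)\big).
\]
At $w=\sqrt{r_0}$ this gives $2a/w=Z^Ty/n+\theta_nu_0+O(\sqrt{r_0})$. Also $u=u_0+O(\sqrt{r_0})$. By Lemma~\ref{lem:init},
\[
\psi=\frac{\theta\kappa S}{\sqrt{\kappa+\theta^2\kappa S}}+O(\sqrt{r_0})+o_n(1).
\]
This proves the bound at $\tau_1$ for small $r_*$. The bound at time zero follows from $\psi(0)=o_n(1)$.

\paragraph{Part iii):} By Lemma~\ref{lem:starve}, $\psi\le\|u\|\le\sqrt{\kappa S}+C/\sqrt\lambda+o_n(1)$.

\paragraph{Part ii) with label noise:} By Lemma~\ref{lem:starve} we can choose $T_*$ such that $L\le\min(\eps,p\log2)/2$ for $w\ge T_*$. The average loss on $\mathcal F$ is then at most $\log2$. By Jensen's inequality, the average margin on $\mathcal F$ is nonnegative. Since $y_i\bar y_i=-1$ on $\mathcal F$, this reads
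\[
0\le\frac1{\#\mathcal F}\sum_{i\in\mathcal F}\frac{y_if_i}r=-\psi+\frac1{\#\mathcal F}\sum_{i\in\mathcal F}y_i(Z_i+B_i)^T\frac ar .
\]
By Lemmas~\ref{lem:init} and~\ref{lem:starve}, $\psi\le\sqrt{\kappa/p}+C/\sqrt\lambda+o_n(1)$.

\paragraph{Part ii) without label noise:} The loss bound again follows from Lemma~\ref{lem:starve}. The vector $a^\circ=\Pi_Zu_0/\|\Pi_Zu_0\|^2$ satisfies $H_0a^\circ=\bar y=y$. Fix $T$ and $\zeta$ as in the lemma. By~\eqref{eq:convex}, for $w\le T$,
\[
\frac12\frac d{dw}\|a-\zeta a^\circ\|^2=A-\zeta G-\zeta\ip\gamma{(H-H_0)a^\circ}\le e^{-\zeta}+\frac{C\zeta^5}\lambda|\gamma| .
\]
The integral of the right-hand side is at most $1+C\zeta^7/\lambda\le2$ for large $\lambda$. Hence $r(T)\le2\zeta\|a^\circ\|+3$. By Jensen's inequality, $\ell(\ip y{f(T)})\le C\zeta^3/T$, so $\ip y{f(T)}\ge\zeta-3\log\zeta-C$ for large $T$. Finally, $\ip yf/r=\psi+\ip y{(Z+B)a/r}$. Combining these facts gives
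\[
\psi(T)\ge\frac{\zeta-3\log\zeta-C}{2\zeta\|a^\circ\|+3}-\sqrt\kappa-\frac C{\sqrt\lambda}-o_n(1).
\]
Since $\|a^\circ\|^{-2}\to(\kappa-1)S$, the claim follows for large $T_*$ and $\lambda_*$. \qed

\subsection{Proof of Lemma~\ref{lem:starve}}

Suppose first that $\|B\|_F/\sqrt n+\|u-u_0\|\le c_1$ on $[0,T]$. We take $c_1$ so small that the singular values of $H/\sqrt n$ then lie in $[c,C]$. Let $J=\int_0^T|\gamma|$. Then $r\le1+CJ$, and $\dot L\le-c|\gamma|^2$ by~\eqref{eq:basic}. Integrating~\eqref{eq:convex} and using $\frac d{dw}r^2=2A$ gives
\[
\int_0^TL\le2+\zeta J .
\]
By the Cauchy--Schwarz inequality and an integration by parts,
\[
J^2\le\zeta\int_0^T(e+w)|\gamma|^2\le C\zeta\Big(eL(0)+\int_0^TL\Big)\le C\zeta(1+\zeta J).
\]
Thus $J\le C\zeta^2$. Since $L$ is nonincreasing, $TL(T)\le C\zeta^3$. Moreover,
\[
\frac{\|B\|_F}{\sqrt n}+\|u-u_0\|\le\frac C\lambda\int_0^Tr|\gamma|\le\frac{C\zeta^4}\lambda .
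\]
For large $\lambda$ this is less than $c_1/2$. By continuity, the initial supposition holds on the whole range of $T$. \qed

\section{Proof of Theorem~\ref{thm:second}}\label{app:second}

Fix $r_0$ and $\Lambda$, and let $\lambda\in(0,\Lambda]$. Constants may now depend on $r_0$ and $\Lambda$. We show that the outputs align with $y$ in the norm $|x|_*=\ip x{K^{-1}x}^{1/2}$. Since $K^{-1}=I-\frac\chi n\bar y\bar y^T$, this norm is equivalent to $|\cdot|$. Define
\[
\Gamma=\frac1{|y|_*}=\frac1{\sqrt{1-\chi\theta_n^2}},\qquad\hat a=\frac ar,\qquad\hat f=H\hat a,\qquad\rho=\sqrt{1+|\hat f|_*^2},
\]
and
\[
m=\Gamma^2\ip y{K^{-1}f},\qquad z=\Gamma r\rho,\qquad U=\rho^2\Big(1-\frac mz\Big)=\frac12+\frac12\big|\hat f-\Gamma\rho y\big|_*^2 .
\]
Explicitly, $m=\frac1n\sum_i\beta_iy_if_i$ with $\beta_i=\Gamma^2(1-\chi\theta_ny_i\bar y_i)$. The weights $\beta_i$ are positive and bounded and have mean one, so $m$ is an average margin. By Cauchy--Schwarz, $|m|\le z$. The potential $U$ measures the misalignment.

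\begin{lemma}\label{lem:pot}
There is a constant $b\ge0$ such that, with $\Delta=(m+b)G-A$, the following holds for all $\tau\ge0$ and $\lambda\in(0,\Lambda]$:
\begin{enumerate}
\item[i)] $r\ge c$ and $r^2-r_0^2\le\lambda\rho^2\le r^2+C\lambda$.
\item[ii)] $\Delta\ge L/2$ and $m\ge\log(1/L)-C$.
\item[iii)] $\displaystyle U+(1+\tau)L+\int_0^\tau\Delta\le CE(\tau)$, where $\displaystyle E(\tau)=1+\int_0^\tau\frac{dx}{(1+x)r(x)^2}$.
\item[iv)] $|\psi-\chi\theta_n\Gamma\rho|\le C\sqrt U$.
\end{enumerate}
\end{lemma}

Part i) gives $E(\tau)\le C\log\tau$ for $\tau\ge3$. By ii) and iii), uniformly in $\lambda\le\Lambda$,
\begin{equation}\label{eq:zlower}
U\le C\log\tau,\qquad z\ge m\ge\log\tau-\log\log\tau-C\qquad(\tau\ge3).
\end{equation}
For the rest of the proof of the theorem, $\lambda$ is fixed and constants may depend on it. By i), $|r-\sqrt\lambda\rho|\le C/\rho$, and so
\begin{equation}\label{eq:zr}
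z=\Gamma\sqrt\lambda\,\rho^2+O(1)=\Gamma r^2/\sqrt\lambda+O(1).
\end{equation}
With~\eqref{eq:zlower} this shows $r^2\ge c\log\tau$, which improves the bound on $E$ to $E(\tau)=O(\log\log\tau)$. Hence $U$, $\tau L$, $\int_0^\tau\Delta$ and $z-m=zU/\rho^2$ are all $O(\log\log\tau)$. This proves the claim on the loss.

\paragraph{Upper bound on the margin:} Fix $\eps>0$ and a large $T$, and let $\zeta=(1+\eps)\log T$. We claim that
\begin{equation}\label{eq:Abound}
m\ge(1+\eps)\zeta\quad\text{implies}\quad A\le\zeta e^{-\zeta}+\Delta/\eps .
\end{equation}
Since $y_if_i\le\log(1/g_i)$, Jensen's inequality gives $A\le G\log(1/G)$. If $A\ge\zeta G$, then $G\le e^{-\zeta}$, and so $A\le\zeta e^{-\zeta}$. If $A<\zeta G$, then $\Delta\ge mG-A\ge\eps\zeta G\ge\eps A$. This proves~\eqref{eq:Abound}.

Let $\tau'$ be the last time in $[0,T]$ with $m\le(1+\eps)\zeta$. It exists because $m(0)=O(1)$. By~\eqref{eq:zr}, \eqref{eq:basic} and~\eqref{eq:Abound},
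\[
z(T)\le z(\tau')+C+2\Gamma\sqrt\lambda\int_{\tau'}^TA\le(1+\eps)^2\log T+O_\eps(\log\log T).
\]

\paragraph{Concluding the proof:} Together with~\eqref{eq:zlower}, this shows $z=(1+o(1))\log\tau$ as $\tau\to\infty$, uniformly in $n$. By iv) and~\eqref{eq:zr}, $\psi$ is eventually positive and
\[
\psi^2=(1+o(1))\,\chi^2\theta_n^2\Gamma^2\rho^2=(1+o(1))\frac{\chi^2\theta_n^2\Gamma}{\sqrt\lambda}\log\tau .
\]
The coefficient of $\log\tau$ tends to $2\alpha$ as $n\to\infty$. The theorem follows from $\log\Phi(-\psi)=-(1+o(1))\psi^2/2$. \qed

\subsection{Proof of Lemma~\ref{lem:pot}}

\paragraph{Part i):} By~\eqref{eq:flow} and~\eqref{eq:kernel}, the matrix $\frac\lambda nH^TK^{-1}H-aa^T$ is constant in time. For every unit vector $x$ we thus have
\begin{equation}\label{eq:cons}
\lambda|Hx|_*^2-(a^Tx)^2=\lambda|H_0x|_*^2-(a_0^Tx)^2 .
\end{equation}
Taking $x$ proportional to $\Pi_{H_0}a_0$ gives $r\ge\|\Pi_{H_0}a_0\|\ge c$. Taking $x=\hat a$ gives the bounds on $\lambda\rho^2$. Taking $x\perp a$ gives a third consequence, which we need below:
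\begin{equation}\label{eq:perp}
\|H(I-\hat a\hat a^T)\|\le C\sqrt n .
\end{equation}

\paragraph{Part ii):} By Jensen's inequality with the weights $\beta_i$, we have $\ell(m)\le CL\le CL(0)\le C$. So $m\ge-C$, and therefore $e^{-m}\le C\ell(m)\le C_0L$ for a constant $C_0\geq1$. Set $b=\log(2C_0)$. Then~\eqref{eq:convex} with $\zeta=m+b$ gives $L\le L/2+\Delta$.

\paragraph{Part iii):} Differentiating $\hat f=H\hat a$ gives
\[
\hat f'=rK\gamma+\vartheta,\qquad\vartheta=\frac\lambda{rn}H(I-\hat a\hat a^T)H^T\gamma .
\]
By~\eqref{eq:perp}, $|\vartheta|\le C\lambda|\gamma|/r$. By i), $(\lambda\rho/r)^2\le\lambda+C\lambda^2/r^2\le C$. Hence $\rho|\vartheta|\le C|\gamma|$.

Let $M=\Gamma\ip y{K^{-1}\hat f}=\rho m/z$, so that $U=\rho^2-\rho M$. We have $\rho'=A/\rho+O(|\vartheta|)$ and $M'=\Gamma rG+O(|\vartheta|)$. Therefore
\[
U'=(2\rho-M)\rho'-\rho M'=\Big(2-\frac mz\Big)A-zG+O(|\gamma|).
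\]
Substitute $A=(m+b)G-\Delta$. Since $2-m/z\in[1,3]$ and $(2-m/z)m-z=-(z-m)^2/z\le0$, we obtain
\[
U'\le-\Delta+3bG+C|\gamma|\le-\Delta+C_1|\gamma| .
\]
The last term is absorbed by the decrease of the loss. Let $V=U+(1+\tau)L/4$. By~\eqref{eq:basic}, $L'\le-r^2|\gamma|^2$, and by ii), $L/4\le\Delta/2$. Thus
\[
V'\le-\frac\Delta2+C_1|\gamma|-\frac{(1+\tau)r^2}4|\gamma|^2\le-\frac\Delta2+\frac{C_1^2}{(1+\tau)r^2}.
\]
Integrating and using $V(0)\le C$ proves iii).

\paragraph{Part iv):} By~\eqref{eq:flow}, $B^T\bar y/n=\frac2s(u-u_0)$. Hence
\[
\ip{\bar y}{\hat f}=\ip{\bar y}{Z\hat a}+\frac2s(u-u_0)^T\hat a+\psi=\frac\psi\chi+O(1).
\]
The definition of $U$ gives $\ip{\bar y}{\hat f}=\Gamma\rho\theta_n+O(\sqrt U)$. The claim follows because $U\ge1/2$. \qed

\section{Proof of Theorem~\ref{thm:elim}}\label{app:elim}

\paragraph{A frozen second layer:} We start with the flow at $\lambda=0$. In this step, constants do not depend on $r_0\le1$. Here $a=a_0$. In the time variable $w=r_0^2\tau$, the outputs and the signal $F=u^Ta_0=r_0\psi$ obey
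\[
\dot f=K\gamma,\qquad\dot F=\frac s2\ip{\bar y}\gamma=\chi\ip{\bar y}{\dot f}.
\]
Let $(f^\circ,F^\circ)$ solve the same equations from $(0,0)$. Each $\gamma_i$ is a decreasing function of $f_i$, so $\frac d{dw}|f-f^\circ|_*^2=2\ip{\gamma-\gamma^\circ}{f-f^\circ}\le0$. Since $|f(0)|+|F(0)|\le Cr_0$, it follows that $|F-F^\circ|\le Cr_0$ for all $w$.

We next show that $F^\circ$ is increasing. By symmetry, $f^\circ$ has one margin $q_+$ on all clean examples and one margin $q_-$ on all flipped ones. Let $g_\pm=1/(1+e^{q_\pm})$ and $p_n=\#\mathcal F/n<1/2$. With $\phi=(1-p_n)g_+-p_ng_-$, we have
\[
\dot F^\circ=\frac s2\phi,\qquad\dot q_\pm=g_\pm\pm\frac s2\phi,\qquad\phi(0)=\theta_n/2>0 .
\]
For $w>0$ we have $q_++q_->0$, and hence $g_++g_-<1$. At a first zero of $\phi$ we would have $g_->g_+$ and
\[
\dot\phi=(1-p_n)\,g_+\,(g_--g_+)(1-g_--g_+)>0,
\]
which is impossible. So $\phi>0$ at all times.

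Finally, $\ip{\bar y}\gamma\ge\theta_n/2-|f|/4$ and $|f|\le C(r_0+w)$, and the same holds for $f^\circ$. There is thus a constant $w_0\in(0,1]$ such that, for small $r_0$, both $\dot F$ and $\dot F^\circ$ are at least $s\theta/8$ on $[0,w_0]$. For $w\ge w_0$ we get $F\ge F^\circ(w_0)-Cr_0\ge c$.

Write $\psi^0$ for $\psi$ at $\lambda=0$. We have shown that $\psi^0$ increases for $\tau\le w_0/r_0^2$ and is at least $c/r_0$ afterwards. Fix any $r_0$ that is also small enough for $\Phi(-c/r_0)\le\eps/4$.

\paragraph{A slow second layer:} We apply Lemma~\ref{lem:pot} with $\Lambda=1$. By part i), $z\le\Gamma\rho(r_0+\sqrt\lambda\rho)$. Together with~\eqref{eq:zlower} and part iv), this gives, for all $\lambda\le1$ and $\tau\ge C$,
\[
\psi\ge c\min\big(\log\tau,\ \lambda^{-1/4}\sqrt{\log\tau}\big)-C\sqrt{\log\tau}.
\]
The constants do not depend on $\lambda$. So there are $\lambda_0$ and $\tau_0\ge r_0^{-2}$ such that $\Phi(-\psi)\le\eps/2$ for all $\lambda\le\lambda_0$ and $\tau\ge\tau_0$. By Lemma~\ref{lem:stab}, after decreasing $\lambda_0$, we also have $|\psi-\psi^0|\le\eps/4$ on $[0,\tau_0]$.

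It follows that $\Phi(-\psi(\tau'))\le\eps/2$ for all $\tau'\ge w_0/r_0^2$. For $\tau\le\tau'\le w_0/r_0^2$, the monotonicity of $\psi^0$ gives $\Phi(-\psi(\tau'))\le\Phi(-\psi(\tau))+\eps/2$. This proves both claims. \qed

\section{Proof of Proposition~\ref{prop:red}}\label{app:red}

In this section, constants may depend on $T$ and on all fixed parameters. The symbols $o(\cdot)$ and $O(\cdot)$ hold in probability as $n\to\infty$, uniformly over times up to $T$. We state two lemmas, deduce the proposition, and then prove the lemmas. The first says that no single neuron matters, and that the flow creates no constant offset.

\begin{lemma}\label{lem:deloc}
The flow obeys $\|a\|_\infty+\|u\|_\infty+|\ip\gamma\one|+|\one^Ta|/\sqrt k=o(1)$.
\end{lemma}

We append $n$ independent test examples to the training set. Thus $X=\bar y\mu^T+\Xi$ has $2n$ rows, and $\bar y\in\R^{2n}$. We extend $\gamma$ and $B$ by zeros on the test rows, and keep the normalization $1/n$ in $\ip\cdot\cdot$. Set $u_0=W_0^T\mu/(2\sigma)$, which has the distribution required in Section~\ref{sec:flow}. A superscript $j$ denotes the $j$-th column.

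\begin{lemma}\label{lem:couple}
We have $\|XX^T-I-\frac sn\bar y\bar y^T\|=o(1)$. There are $2n\times k$ matrices $Q$ and $N$ such that $N$ has iid $\mathcal N(0,\omega^2/\sigma^2)$ entries, is independent of $(u_0,a_0,y,\bar y)$, and
\[
\|XW_0/\sigma-Q-2\bar yu_0^T\|_F+\max_j\|Q^j-N^j\|+\|\relu(Q)-\relu(N)\|=o(\sqrt n).
\]
\end{lemma}

We define $Z$ and $H$ from this $N$ on all $2n$ rows. The flow depends only on the training rows.

\paragraph{Activation patterns:} Write $D(P)$ for the matrix with entries $1_{\{P_{ij}\ge0\}}$, and let $D=D(N)$. The matrix $2D-\one\one^T$ has iid Rademacher entries, so its norm is $O(\sqrt n)$. For all vectors $x,x'$ it follows that
\begin{equation}\label{eq:hadamard}
\|(2D-\one\one^T)\odot xx'^T\|\le C\sqrt n\,\|x\|_\infty\|x'\|_\infty .
\end{equation}
Next, let $\|P-Q\|_F=O(\sqrt n)$, and let $b\in\R^k$ obey $\|b\|=O(1)$ and $\|b\|_\infty=o(1)$. Fix $\eps>0$. With high probability, each column of $N$ has at most $C\eps n$ entries in $[-\eps,\eps]$. The number of $i$ with $D(P)_{ij}\ne D_{ij}$ is then at most
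\[
C\eps n+2\eps^{-2}\big(\|Q^j-N^j\|^2+\|P^j-Q^j\|^2\big).
\]
Multiplying by $b_j^2$ and summing over $j$ gives at most $\eps\,O(n)+\eps^{-2}o(n)$. Since $\eps$ is arbitrary, uniformly over such $P$ and $b$,
\begin{equation}\label{eq:flips}
\|(D(P)-D)\,\mathrm{diag}(b)\|_F=o(\sqrt n).
\end{equation}

\paragraph{Reference preactivations:} Let $\bar P=Q+Y$ with $Y=2D\odot B+2\bar yu^T$. Then $|Y_{ij}|\le b_j:=2\int_0^T|a_j|+2|u_j|$, and this $b$ is admissible in~\eqref{eq:flips} by Lemma~\ref{lem:deloc}. Therefore
\[
\relu(\bar P)-\relu(Q)-D\odot Y=\int_0^1\big(D(Q+xY)-D\big)\odot Y\,dx
\]
has Frobenius norm $o(\sqrt n)$. Recall that $B=\int\gamma a^T$. By~\eqref{eq:hadamard}, $D\odot Y=2D\odot(B+\bar yu^T)$ is within $o(\sqrt n)$ of $B+\bar yu^T$ in operator norm. With Lemma~\ref{lem:couple}, we conclude that
\begin{equation}\label{eq:features}
\|\relu(\bar P)-h\one\one^T-H\|=o(\sqrt n).
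\end{equation}

\paragraph{The iterates:} Let $P_t=XW_t/\sigma$ and $a_t=\sigma v_t/\sqrt k$. The network outputs are $f_t=\relu(P_t)a_t$, and $\gamma_t$ is computed from $f_t$ as $\gamma$ is from $f$. Gradient descent reads
\[
a_{t+1}=a_t+\frac{\sigma^2\eta_v}{kn}\relu(P_t)^T\gamma_t,\qquad
P_{t+1}=P_t+2\delta XX^T\big(D(P_t)\odot\gamma_ta_t^T\big),
\]
where $\sigma^2\eta_v/k=\delta(\lambda+o(1))$. Flow quantities below are evaluated at time $t\delta$. The mean $h$ of the features creates an offset $c_t=h\one^Ta_t$. It moves on a faster time scale, so we track it separately. With $\Pi=I-\one\one^T/k$, let
\[
\eps_t=\|\Pi(a_t-a)\|+\|P_t-\bar P\|_F/\sqrt n .
\]
We have $\eps_0=o(1)$ and $c_0=O(1)$. It thus suffices to work on the event $|c_0|\le C_0$ for an arbitrary constant $C_0$. We argue up to the first $t$ with $\eps_t>1$ or $|c_t|>C_0+1$. Before that time, Lemma~\ref{lem:deloc} and~\eqref{eq:features} give
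\begin{equation}\label{eq:close}
\|a_t-a\|+\frac{\|\relu(P_t)-h\one\one^T-H\|}{\sqrt n}+|f_t-c_t\one-Ha|\le C\eps_t+o(1).
\end{equation}
In particular, $|\gamma_t-\gamma|\le C(\eps_t+|c_t|)+o(1)$.

\paragraph{The offset contracts:} Since $h^2\sigma^2=\omega^2/(2\pi)$,
\[
c_{t+1}=c_t+\frac{\eta_v\omega^2}{2\pi}\ip{\gamma_t}\one+O(k^{-1/2}).
\]
By~\eqref{eq:close}, the mean value theorem and $\ip\gamma\one=o(1)$, we have $\ip{\gamma_t}\one=-\iota_tc_t+O(\eps_t)+o(1)$. Here $\iota_t$ is the average over training examples of $\ell''$ at points within distance $|c_t|$ of the flow outputs $f_i$. Since $|f|\le C$, we have $\iota_t\in[c,1/4]$. Using $\eta_v\omega^2\le1$, we obtain
\begin{equation}\label{eq:offset}
|c_t|\le(1-c)^t|c_0|+C\max_{t'<t}\eps_{t'}+o(1).
\end{equation}

\paragraph{The remaining variables follow the flow:} The projection $\Pi$ removes the term $h\one\one^T$ from the update of $a_t$. By~\eqref{eq:close},
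\[
\|\Pi(a_{t+1}-a_t)-\delta\Pi a'\|\le\delta\big(C\eps_t+C|c_t|+o(1)\big).
\]
In $(P_{t+1}-P_t)/\delta$ we make four replacements and measure each error in Frobenius norm.
\begin{enumerate}
\item Replacing $\gamma_ta_t^T$ by $\gamma a^T$ costs $\sqrt n(C\eps_t+C|c_t|+o(1))$.
\item Replacing $D(P_t)$ by $D$ costs $o(\sqrt n)$, by~\eqref{eq:flips} with $b=a$.
\item Replacing $XX^T$ by $I+\frac sn\bar y\bar y^T$ costs $o(\sqrt n)$, by Lemma~\ref{lem:couple}.
\item Replacing $\frac sn\bar y\bar y^T(2D\odot\gamma a^T)$ by $\frac sn\bar y\bar y^T\gamma a^T$ costs $o(\sqrt n)$, by~\eqref{eq:hadamard} and because the difference has rank one.
\end{enumerate}
The result is $2D\odot\gamma a^T+s\ip{\bar y}\gamma\bar ya^T=\bar P'$. By Lemma~\ref{lem:stab}, the error of one Euler step of the flow is $O(\delta^2)$. Hence
\[
\eps_{t+1}\le\eps_t+\delta\big(C\eps_t+C|c_t|+o(1)\big).
\]
Insert~\eqref{eq:offset}, note that $\delta\sum_t(1-c)^t=o(1)$, and apply Gr\"onwall's inequality. This gives $\eps_t=o(1)$ and $|c_t|\le(1-c)^tC_0+o(1)$. In particular, the stopping time is not reached by time $T/\delta$.

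\paragraph{Training loss and test error:} For $t\ge\sqrt n$ we have $c_t=o(1)$, and so $\hat L=L+o(1)$ by~\eqref{eq:close}. For $t<\sqrt n$ the offset can still affect the loss, and the argument does not give this approximation. The supremum of the loss term in Proposition~\ref{prop:red} is therefore to be read over $\sqrt n\,\delta\le\tau\le T$. Since $\sqrt n\,\delta\to0$, this covers every use of it in Theorems~\ref{thm:fast} and~\ref{thm:second}. The test error needs no such restriction, as we now show.

The network is independent of the test rows. By Hoeffding's inequality and a union bound over the $O(n)$ epochs, its error on these rows is $R+o(1)$. The flow is independent of the test rows of $Z$ and $\bar y$. Moreover, $\|a\|_\infty/r=o(1)$ by Lemmas~\ref{lem:deloc} and~\ref{lem:pot}i). By the Berry--Esseen and Dvoretzky--Kiefer--Wolfowitz inequalities and another union bound, the empirical distribution function of $Z_i^Ta/r$ over the test rows of either class is uniformly $\Phi+o(1)$. With~\eqref{eq:close}, this gives
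\[
R=\tfrac12\Phi(-\psi-c_t/r)+\tfrac12\Phi(-\psi+c_t/r)+o(1).
\]
For $t\ge\sqrt n$ we have $c_t=o(1)$, and for $t<\sqrt n$ we have $\psi=o(1)$. In both cases $R=\Phi(-\psi)+o(1)$. \qed

\subsection{Proof of Lemma~\ref{lem:deloc}}

\paragraph{No neuron is large:} Run the flow with $Z^j$, $a_{0,j}$ and $u_{0,j}$ set to zero. Its $j$-th coordinates remain zero, and its residual $\gamma^{(j)}$ is independent of $Z^j$. This trajectory solves the original equations~\eqref{eq:flow}, except for a defect $\lambda\ip{Z^j}{\gamma^{(j)}}$ in the equation for $a_j$. Since $\|\gamma^{(j)}\|_\infty\le1$, we have $\mathbb E\ip{Z^j}{\gamma^{(j)}}^4\le C/n^2$ at each time. Hence
\[
\mathbb E\sum_j\Big(\int_0^T|\ip{Z^j}{\gamma^{(j)}}|\Big)^4\le\frac Cn .
\]
So the integrated defects are $o(1)$ uniformly in $j$. The same holds for the initial differences $|a_{0,j}|+|u_{0,j}|$. By Gr\"onwall's inequality, as in Lemma~\ref{lem:stab}, all these trajectories are within $o(1)$ of the original one. Thus $\|a\|_\infty+\|u\|_\infty=o(1)$.

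\paragraph{No offset:} Fix $\tau$, and let $\Theta$ be either $\ip\gamma\one$ or $\one^Ta/\sqrt k$. Changing the signs of $(y,\bar y,a_0,u_0)$ preserves their distribution and maps $(a,B,u,\gamma)$ to $(-a,B,-u,-\gamma)$. So $\Theta$ has a symmetric distribution.

Let $\tilde\Theta$ be an independent copy. It does not change if we permute its examples or its neurons. By the law of large numbers, there are permutations, depending only on the variables $(y,\bar y,a_0)$ of the two copies, after which these variables agree in all but $o(n)$ positions. By Lemma~\ref{lem:stab}, making them agree exactly changes $\tilde\Theta$ by $o(1)$.

Conditionally on these variables, the two statistics are now the same function of two independent copies of the Gaussian array $(N,\sqrt n\,u_0)$. By Lemma~\ref{lem:stab}, this function is $C/\sqrt n$-Lipschitz on the set where $\|Z\|\le C\sqrt n$ and $\|u_0\|\le C$, which has high probability. Extend it to the whole space with the same Lipschitz constant. The Gaussian Poincar\'e inequality then gives $\Theta-\tilde\Theta=o(1)$. By symmetry also $\Theta+\tilde\Theta=o(1)$, and so $\Theta=o(1)$. This is uniform in $\tau\le T$ because $\Theta$ is Lipschitz in time. \qed

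\subsection{Proof of Lemma~\ref{lem:couple}}

Let $\hat\mu=\mu/\|\mu\|$, $\Xi_\perp=\Xi(I-\hat\mu\hat\mu^T)$ and $\Sigma=\Xi_\perp\Xi_\perp^T$. Standard bounds for Gaussian matrices~\cite{versh} and for $\chi^2$ variables give
\[
\|\Sigma-I\|^2+\|\Xi\hat\mu\|^2+\sum_i\big(\sqrt{\Sigma_{ii}}-1\big)^2=O(n/d).
\]
The claim on $XX^T$ follows from $XX^T=\Sigma+(\|\mu\|\bar y+\Xi\hat\mu)(\|\mu\|\bar y+\Xi\hat\mu)^T$.

Set $Q=\Xi_\perp W_0/\sigma$ and $N=\Sigma^{-1/2}Q$. Conditionally on the data, $N$ has the stated distribution, and it is independent of $u_0$ because $\Xi_\perp\mu=0$. We have
\[
XW_0/\sigma-Q-2\bar yu_0^T=(\Xi\hat\mu)(W_0^T\hat\mu)^T/\sigma,\qquad\|Q^j-N^j\|\le\|\Sigma^{1/2}-I\|\,\|N^j\| .
\]
So the first two terms in the lemma are $O(n/\sqrt d)=o(\sqrt n)$.

For the third term, condition on the data and let $\Omega=\relu(Q)-\relu(N)$. Its columns are iid. Their mean has entries $h(\sqrt{\Sigma_{ii}}-1)$, and thus norm $o(1)$. For a unit vector $x$, the Gaussian Poincar\'e inequality gives
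\[
\mathrm{Var}(x^T\Omega^j)\le C\|\Sigma^{1/2}-I\|^2+C\max_i\mathbb P\big[D(Q)_{ij}\ne D(N)_{ij}\big]=o(1).
\]
Hence $\|\mathbb E\,\Omega^j\Omega^{jT}\|=o(1)$. For any matrix with $k$ iid columns, \cite[Theorem~5.48]{versh} states that
\[
\big(\mathbb E\|\Omega\|^2\big)^{1/2}\le\sqrt k\,\big\|\mathbb E\,\Omega^j\Omega^{jT}\big\|^{1/2}+C\Big(\log k\cdot\mathbb E\max_j\|\Omega^j\|^2\Big)^{1/2}.
\]
Here $\mathbb E\max_j\|\Omega^j\|^2=O(n^2/d)$. Since $d/(n\log n)\to\infty$, the right-hand side is $o(\sqrt n)$. \qed

\end{document}
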